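# Rectified Robust Value Iteration with Linear Function Approximation Needs Doubly Exponentially Many Samples to Reach Its Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct way to add a safety constraint to robust value iteration is to keep one Q-function for reward and one for utility, and to act greedily on the rectified score $Q_r-\beta(b-Q_g)_+$. The `CROP-VI` algorithm of Wang and Wang does this for offline *robust constrained linear Markov decision processes (Lin-RCMDPs)* with total-variation uncertainty. As the dataset grows, its output converges to the solution of a *rectified Bellman equation*. We determine how fast this limit can be reached. To exclude accidental ties, we perturb every reward and utility parameter by small independent noise. With horizon $H$ and $K$ trajectories that fully cover the features, the minimax error in matching the robust values of the limit policy is

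$$K^{-1/2^{\lceil H/2\rceil}},$$

up to factors that are polynomial in the problem parameters and independent of $K$ and of the number of states. The sample complexity is thus doubly exponential in the horizon. The lower bound holds for every learner, with four features and seven actions, and a variant of `CROP-VI` attains it. The usual rate $K^{-1/2}$ returns if the uncertainty radius is zero, or if the bound may depend on the number of states.

## 1 Introduction

A policy learned from logged data may have to remain safe when the dynamics change. Distributionally robust linear MDPs model such changes on large state spaces. Without constraints, their optimal value can be attained at rate $K^{-1/2}$, with polynomial dependence on the horizon and the feature dimension [2, 3].

Wang and Wang [1] add the requirement that the worst-case utility be at least $b$. Their algorithm, `CROP-VI`, makes one backward pass and maximizes $Q_r-\beta(b-Q_g)_+$ at each state. This score is nonlinear, so the pass does not maximize a single objective. Each step instead responds optimally to the choices made at later steps.

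This affects how errors propagate. In ordinary value iteration, confusing two nearly tied actions barely changes the value. Here, two actions with equal scores can have very different rewards and utilities, and earlier steps react to the difference. We therefore ask:

> *How many samples does it take to reach the policy that rectified robust value iteration converges to?*

### 1.1 Contribution

We answer this question for the $d$-rectangular total-variation (TV) model of [1], with smoothed payoffs.

- **A doubly exponential lower bound.** For any radius $\rho\in(0,1)$ and penalty $\beta>0$, every learner needs $(cH^{-4}/\epsilon)^{2^{\lceil H/2\rceil}}$ trajectories to match the robust values of the limit policy to accuracy $\epsilon$ (cf. Theorem 2).
- **A matching upper bound.** A variant of `CROP-VI` attains the same exponent, with a polynomial prefactor that does not involve the number of states (cf. Theorem 1).
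- **The source of the slow rate.** The TV adversary moves mass to the worst state. On average over the noise, the value of that state is only $1/2$-Hölder in the weights of the Q-functions. As a result, the error passes through a square root once every two steps. The rate is $K^{-1/2}$ when $\rho=0$ or the number of states is fixed (cf. Corollaries 1 and 2).

| Target | Error, up to polynomial factors | Source |
|---|---|---|
| Unconstrained robust optimum | $\widetilde{\mathcal O}(K^{-1/2})$ | [2, 3] |
| Rectified limit, $\rho=0$ | at most $e^{\widetilde{\mathcal O}(H)}K^{-1/2}$ | Corollary 1 |
| Rectified limit, $S$ states | at most $SK^{-1/2}$ | Corollary 2 |
| **Rectified limit, $0<\rho<1$, any number of states** | $K^{-1/2^{\lceil H/2\rceil}}$, **tight** | Theorems 1 and 2 |

Table 1: Convergence rates under full feature coverage.

### 1.2 Related works

**Distributionally robust RL with linear MDPs.** Robust dynamic programming is developed in [4]. In tabular problems with a generative model, TV robustness does not increase the sample complexity [5]. The offline linear case also has polynomial sample complexity [2, 3]. These analyses rely on a non-expansive optimality operator, whereas the rectified operator is discontinuous. Our model, score and estimator come from [1], but we do not use the guarantees stated there.

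**Constraints inside the Bellman recursion.** Responding optimally to one's own later choices is Strotz's consistent planning [6]. Thresholded rules of this kind appear in multi-criteria RL [7], and [8] gives an MDP on which constrained dynamic programming is unstable. For tabular robust problems, [9] solves a constrained program at each budget-augmented state and competes with policies that are feasible on every trajectory. Optimizing subject to constraints at every history is a different problem, studied in [10, 11]. We know of no earlier minimax rate for the solution of a rectified recursion.

**Approximate and exact equilibria.** The closest phenomenon is due to Etessami and Yannakakis [12]. They construct multiplayer games in which a profile with doubly exponentially small regret is far from every equilibrium. Our result concerns one agent, is statistical, and survives random perturbation of all payoffs. The perturbation model follows smoothed analysis [13], and the argument for Corollary 2 is of the type used in [14]. The cells of widths $\eta$ and $\eta^2$ in our lower bound follow the scaling familiar from hypoelliptic equations [15].

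**Notation.** We write $[H]=\{1,\dots,H\}$ and $(x)_+=\max\{x,0\}$. The probability simplex on a finite set $\mathcal X$ is $\Delta(\mathcal X)$, and $\mathbb 1_s$ is the point mass at $s$. We abbreviate $\mu V=\sum_s\mu(s)V(s)$. The norm $\|\cdot\|$ is the maximum norm, and $j$ ranges over $\{r,g\}$.

## 2 Problem Setup

**Lin-RCMDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with no bound on $|\mathcal S|$. The initial distribution is $\zeta$.

**Assumption 1** (Linear model). *A known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$, vectors $\theta_{j,h}\in[0,1]^d$ and factors $\mu_{h,i}\in\Delta(\mathcal S)$ determine the reward, utility and nominal kernel:*

$$j_h(s,a)=\langle\phi(s,a),\theta_{j,h}\rangle,\qquad P^0_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu_{h,i}.$$

*The adversary may replace each factor by any distribution within TV distance $\rho$.*

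Let $\mathcal T_\mu V=\min\{\widetilde\mu V:D_{\rm TV}(\widetilde\mu,\mu)\le\rho\}$. This operator is non-expansive in $V$. The robust values of a Markov policy $\pi$ satisfy [2–4]

$$Q^\pi_{j,h}(s,a)=\sum_i\phi_i(s,a)\big(\theta_{j,h,i}+\mathcal T_{\mu_{h,i}}V^\pi_{j,h+1}\big),\qquad V^\pi_{j,h}(s)=\mathbb E_{a\sim\pi_h(s)}Q^\pi_{j,h}(s,a), \tag{1}$$

with $V^\pi_{j,H+1}=0$.

**The rectified Bellman equation.** For weights $w=(w_r,w_g)\in\mathbb R^{2d}$, define the score

$$U(\varphi;w)=\langle\varphi,w_r\rangle-\beta\big(b-\langle\varphi,w_g\rangle\big)_+.$$

Let $\pi(s;w)$ be the action of lowest index that maximizes $U(\phi(s,a);w)$, and set

$$V_j(s;w)=\langle\phi(s,\pi(s;w)),w_j\rangle,\qquad m_j(w)=\min_sV_j(s;w).$$

The *limit policy* is $\pi^\circ_h=\pi(\cdot\,;w_h)$, where $w_{H+1}=0$ and

$$w_{j,h,i}=\theta_{j,h,i}+\mathcal T_{\mu_{h,i}}V_j(\cdot\,;w_{h+1}). \tag{2}$$

By (1), its robust values are $V_j(\cdot\,;w_h)$. Equation (2) is `CROP-VI` with exact expectations and no bonus. On a fixed instance with full coverage and no ties between distinct features, backward induction shows that `CROP-VI` returns $\pi^\circ$ with probability tending to one.

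The limit policy need not solve the constrained problem of [1, Eq. (3)]. Take $H=1$, $b=1/2$ and two equally likely states. Let the first offer $(r,g)=(1,1/2)$ and $(0,1)$, and let the second offer only $(0,0)$. A feasible policy exists, yet $\pi^\circ$ has utility $1/4$ for every $\beta$.

**Offline data.** The learner receives $K$ independent nominal trajectories of a behavior policy, including rewards and utilities.

**Assumption 2** (Full feature coverage). *Under the behavior policy, $\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I_d$ for all $h$, where $\kappa>0$.*

**Smoothed payoffs.** A single, arbitrarily close tie can make $\pi^\circ$ impossible to identify. We remove this obstruction as follows.

**Assumption 3** (Smoothing). *A base instance with payoff parameters in $[0,1-\sigma]$ is fixed, together with the behavior policy. Every coordinate of every $\theta_{r,h}$ and $\theta_{g,h}$ then receives an independent $\mathrm{Unif}[0,\sigma]$ perturbation, where $0<\sigma\le1$. The data and $\pi^\circ$ both refer to the perturbed instance.*

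**Learning goal.** The learner returns a Markov policy $\widehat\pi$. We measure its convergence by

$$\mathrm{Dev}(\widehat\pi)=\max_{j\in\{r,g\}}\big|V^{\widehat\pi}_{j,1}(\zeta)-V^{\pi^\circ}_{j,1}(\zeta)\big|,$$

where $V(\zeta)=\zeta V$. Expectations are over the perturbation, the data and the learner's randomness.

## 3 Rectified Robust Value Iteration

### 3.1 Two forms of the robust operator

The estimator uses the standard dual form [4, 5]

$$\mathcal T_\mu V=\max_{\alpha\in[\min V,\max V]}\big\{\mu\min\{V,\alpha\}-\rho(\alpha-\min V)\big\}. \tag{3}$$

The analysis uses the familiar primal form.

**Lemma 1.** *We have*

$$\mathcal T_\mu V=\rho\min_sV(s)+\min\{\mu'V:\ 0\le\mu'\le\mu,\ \mu'(\mathcal S)=1-\rho\}.$$

*The second term is $1$-Lipschitz in $V$ with respect to $L^1(\mu)$.*

*Proof.* A distribution is within TV distance $\rho$ of $\mu$ exactly when it is the sum of such a $\mu'$ and a nonnegative measure of mass $\rho$. That mass is best placed on a minimizer of $V$. The Lipschitz bound follows from $\mu'\le\mu$. □

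The first term depends on all states, including those that never appear in the data. It is also the same for all factors. Both facts enter the rate.

### 3.2 The algorithm

**Algorithm 1** (`CROP-VI` with sample splitting). *Input:* the data and a bonus coefficient $\gamma_0\ge0$.

Split the trajectories into $H$ folds of size $K_0=\lfloor K/H\rfloor$, and set $\widehat w_{H+1}=0$. For $h=H,\dots,1$, use the step-$h$ samples $(\phi_\tau,r_\tau,g_\tau,s'_\tau)$ of fold $h$ as follows.

1. Form $\Lambda_h=\sum_\tau\phi_\tau\phi_\tau^\top$. If it is singular, return any policy.
2. Set $\widehat\theta_{j,h}=\Lambda_h^{-1}\sum_\tau\phi_\tau j_\tau$ and $\widehat\mu_{h,i}=\sum_\tau(\Lambda_h^{-1}\phi_\tau)_i\mathbb 1_{s'_\tau}$.
3. Evaluate the right side of (3) at $\widehat\mu_{h,i}$ and $V_j(\cdot\,;\widehat w_{h+1})$. Subtract $\gamma_0\sqrt{(\Lambda_h^{-1})_{ii}}$ if $j=r$, and add it if $j=g$. Clip to $[0,H-h]$ to obtain $\widehat\nu_{j,h,i}$.
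4. Set $\widehat w_h=\widehat\theta_h+\widehat\nu_h$ and $\widehat\pi_h=\pi(\cdot\,;\widehat w_h)$.

**Design rationale.** The greedy rule and the asymmetric bonuses are those of [1]. Sample splitting replaces their subsampling, which requires repeated visits to each state. We drop the ridge term so that the deterministic payoffs are recovered exactly. We clip the weights so that the Q-functions remain linear.

## 4 Theoretical Guarantees

For a sufficiently large universal constant $C$, put

$$L=C(1+\beta)(1+\gamma_0)|\mathcal A|^2d^2H^2/\sigma.$$

### 4.1 Main results

**Theorem 1** (Upper bound). *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{Dev}(\widehat\pi)\le L^8(\kappa K)^{-1/2^{\lceil H/2\rceil}}.$$

**Theorem 2** (Lower bound). *Fix $\rho\in(0,1)$, $\beta>0$ and $b\in(0,1)$. There are $c=c(\rho,\beta,b)>0$ and a universal $\kappa_0>0$ with the following property. For all $H\ge3$, $K\ge1$ and $\sigma\le c/H$, there are two base instances with $d=4$, $|\mathcal A|=7$ and $\kappa\ge\kappa_0$ such that every learner has*

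$$\mathbb E\,\mathrm{Dev}(\widehat\pi)\ge cH^{-4}K^{-1/2^{\lceil H/2\rceil}}$$

*on at least one of them. The instances differ in one factor at one step, and they have $\mathrm{poly}(H,K)$ states. The bound holds even if the learner is told the perturbed payoffs.*

Take $\sigma=c/H$ and $\gamma_0=0$. The two theorems then place the minimax sample complexity at $(H^{\pm\mathcal O(1)}/\epsilon)^{2^{\lceil H/2\rceil}}$. In particular, the inverse-polynomial accuracy $\epsilon=cH^{-4}/2$ requires $2^{2^{\lceil H/2\rceil}}$ trajectories.

The exponent comes from a cycle of two steps. An error $e$ in the weights can move the worst-state utility by about $\sqrt e$. By Lemma 1, this shifts all utilities at the preceding step equally. The worst-state values respond only linearly to such a shift, on average. However, the shift changes the penalty of infeasible actions relative to feasible ones, and so changes the decisions on a set of mass about $\sqrt e$. One step earlier, this produces an unequal error of size $\sqrt e$, and the cycle restarts. The proofs are in Appendices B.1 and B.3.

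### 4.2 The case of zero uncertainty radius

**Corollary 1.** *Under Assumptions 1–3 with $\rho=0$, Algorithm 1 satisfies $\mathbb E\,\mathrm{Dev}(\widehat\pi)\le L^{H+1}/\sqrt{\kappa K}$.*

Thus every radius in $(0,1)$, however small, changes the exponent of $K$ once $H\ge3$.

### 4.3 The case of a small state space

**Corollary 2.** *Under Assumptions 1–3, Algorithm 1 satisfies $\mathbb P(\widehat\pi\ne\pi^\circ)\le L^2|\mathcal S|/\sqrt{\kappa K}$.*

Smoothing therefore suffices to recover the limit policy exactly from polynomially many samples in tabular problems. The slow rate belongs to the regime where function approximation is needed.

### 4.4 Extension to approximate solutions

Solving (2) approximately is much easier than approaching its solution. Let $U_h^\pi=Q^\pi_{r,h}-\beta(b-Q^\pi_{g,h})_+$.

**Corollary 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathbb E\max_{h,s,a}\big[U^{\widehat\pi}_h(s,a)-U^{\widehat\pi}_h(s,\widehat\pi_h(s))\big]\le\frac{8(1+\beta)(1+\gamma_0)dH^{5/2}}{\sqrt{\kappa K}}.$$

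Together with Theorem 2, this shows that a doubly exponentially small residual can coexist with an inverse-polynomial distance from the limiting values. The corollaries are proved in Appendix B.2.

## 5 Conclusion

We have determined the minimax rate at which the limit of rectified robust value iteration can be learned under smoothed payoffs. The result concerns that limit, which can differ from the constrained optimum, and the smoothing leaves the features fixed. It remains open whether the exponential factor in Corollary 1 is necessary, and what the rate becomes when the score is maximized over mixed actions.

## A Technical Lemmas

**Lemma 2** (Matrix Chernoff bound [16]). *Let $\phi_1,\dots,\phi_{K_0}\in\mathbb R^d$ be i.i.d., with $\|\phi_\tau\|_2\le1$ and $\mathbb E\phi_\tau\phi_\tau^\top\succeq\kappa I_d$. Then $\sum_\tau\phi_\tau\phi_\tau^\top\succeq(\kappa K_0/2)I_d$ with probability at least $1-de^{-\kappa K_0/8}$.*

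Call $\Delta\in\mathbb R^{2d}$ a *common shift* if $\Delta=(x_r\mathbf 1,x_g\mathbf 1)$, where $\mathbf 1$ is the all-ones vector.

**Lemma 3** (Average sensitivity). *Let $w$ be uniform on an axis-parallel cube of side $\sigma$ inside $[-2H,2H]^{2d}$. Fix $\Delta$ with $e=\|\Delta\|\le2H$.*

*(a) For each $s$, $\mathbb P(\pi(s;w+\Delta)\ne\pi(s;w))\le4|\mathcal A|^2de/\sigma$.*

*(b) If $\Delta$ is a common shift, then $\sum_j\mathbb E|m_j(w+\Delta)-m_j(w)|\le Le$.*

*(c) For every $\Delta$, $\sum_j\mathbb E|m_j(w+\Delta)-m_j(w)|\le L\sqrt e$.*

*Proof.* **(a)** Each score is the minimum of two affine functions of $w$. Hence $\pi(s;w)$ is determined by the signs of at most $2|\mathcal A|^2$ affine functions. Consider one with gradient $v\ne0$. Its value has density at most $1/(\sigma\|v\|)$. Its sign changes only if the value lies in an interval of length $|\langle v,\Delta\rangle|\le2d\|v\|e$. A union bound proves (a).

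Comparisons between distinct features have nonzero gradient in $w_r$. So, almost surely, every state has a unique maximizing feature at both $w$ and $w+\Delta$. Also, the laws of $w$ and $w+\Delta$ are within TV distance $2de/\sigma$, and $|m_j|\le4H$ on their supports. Therefore

$$|\mathbb Em_j(w+\Delta)-\mathbb Em_j(w)|\le16dHe/\sigma. \tag{4}$$

**(b)** Features sum to one, so $x_r$ affects no decision. Suppose $x_g>0$ and that a state switches from feature $\varphi$ to $\varphi'$. Write $(r,g)$ and $(r',g')$ for their values at $w$, and let $p(y)=-\beta(b-y)_+$. Then

$$r+p(g)>r'+p(g'),\qquad r'+p(g'+x_g)>r+p(g+x_g).$$

Adding these and using the concavity of $p$ gives $g'<g$. The second inequality then gives $r'>r$. Both conclusions reverse when $x_g<0$.

Taking the minimum over states, $m_j(w+\Delta)-x_j-m_j(w)$ has almost surely a fixed sign. Its expected absolute value is thus the absolute value of its expectation. By (4),

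$$\mathbb E|m_j(w+\Delta)-m_j(w)|\le2e+16dHe/\sigma.$$

**(c)** The claim is trivial unless $0<e\le1$. Put $t=\sqrt e$ and $w^t=(w_r+tw_j,w_g)$, so that

$$U(\varphi;w^t)=U(\varphi;w)+t\langle\varphi,w_j\rangle.$$

Let $\varphi$ and $\varphi^t$ be the features chosen at a state under $w+\Delta$ and $w^t$, respectively. Their optimality gives

$$t\langle\varphi-\varphi^t,w_j\rangle\le U(\varphi^t;w)-U(\varphi;w)\le2(1+\beta)e.$$

Thus $V_j(s;w+\Delta)\le V_j(s;w^t)+R$ at every state, where $R=e+2(1+\beta)e/t+2Ht$. The same bound holds for $V_j(s;w)$. Hence $m_j(w^t)+R$ dominates both $m_j(w+\Delta)$ and $m_j(w)$, and

$$|m_j(w+\Delta)-m_j(w)|\le2R+2m_j(w^t)-m_j(w+\Delta)-m_j(w). \tag{5}$$

Given $w_g$, the coordinates of $w_r+tw_j$ are independent and uniform. Their intervals have length at least $\sigma$, and each endpoint has moved by at most $2Ht$. So the laws of $w^t$ and $w$ are within TV distance $4dHt/\sigma$, and $|\mathbb Em_j(w^t)-\mathbb Em_j(w)|\le32dH^2t/\sigma$. Take expectations in (5) and use (4). □

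## B Analysis of the Rectified Recursion

Throughout, $n=\lfloor(H-1)/2\rfloor$, so that $n+1=\lceil H/2\rceil$.

### B.1 Proof of Theorem 1

Put $\gamma=2(1+\gamma_0)dH^{3/2}/\sqrt{\kappa K}$. Theorem 1 and the corollaries are trivial if $\gamma>1$, so assume $\gamma\le1$. Then $K_0\ge K/(2H)$.

**Step 1: the statistical error.** By Lemma 2, all $\Lambda_h\succeq(\kappa K_0/2)I_d$ except with probability $Hde^{-\kappa K_0/8}\le2\gamma$. Condition on step-$h$ features of fold $h$, for all $h$, for which this event holds. Then $\widehat\theta_h=\theta_h$. Define

$$\varepsilon_{j,h,i}=\widehat\nu_{j,h,i}-\mathcal T_{\mu_{h,i}}\widehat V,\qquad\widehat V=V_j(\cdot\,;\widehat w_{h+1}).$$

Clipping cannot increase this error, and $\varepsilon_H=0$. By (3) and the identity $\min\{\widehat V,\alpha\}=\int_0^\alpha\mathbb 1\{\widehat V>x\}\,dx$,

$$|\varepsilon_{j,h,i}|\le\gamma_0\sqrt{(\Lambda_h^{-1})_{ii}}+\int_0^H\big|(\widehat\mu_{h,i}-\mu_{h,i})(\widehat V>x)\big|\,dx.$$

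The function $\widehat V$ is independent of fold $h$. The quantity inside the absolute value has mean zero and variance at most

$$\tfrac14\sum_\tau(\Lambda_h^{-1}\phi_\tau)_i^2=\tfrac14(\Lambda_h^{-1})_{ii}.$$

Summing the integrals over $(j,i)$ yields

$$\mathbb E\|\varepsilon_h\|\le(\gamma_0+dH)\sqrt{2/(\kappa K_0)}\le\gamma. \tag{6}$$

By (1) and non-expansiveness, we also have

$$\big|Q^{\widehat\pi}_{j,h}(s,a)-\langle\phi(s,a),\widehat w_{j,h}\rangle\big|\le\sum_{t\ge h}\|\varepsilon_t\|. \tag{7}$$

**Step 2: separating the common shift.** Write $\widehat w_h-w_h=\Delta_h^{\rm c}+\Delta_h^{\rm d}$, where $\Delta_h^{\rm c}$ is the common shift with

$$x_j=\rho\big(m_j(\widehat w_{h+1})-m_j(w_{h+1})\big).$$

Let $\mathsf C_h=\mathbb E\|\Delta^{\rm c}_h\|\le H$ and $\mathsf D_h=\mathbb E\|\Delta^{\rm d}_h\|\le2H$.

Both parts depend only on the sampled transitions and the perturbations at steps after $h$. Given these, $w_h$ is uniform on a cube of side $\sigma$. So Lemma 3 applies conditionally at each step. We have

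$$|V_j(s;\widehat w_h)-V_j(s;w_h)|\le\|\widehat w_h-w_h\|+H\,\mathbb 1\{\widehat\pi_h(s)\ne\pi_h^\circ(s)\}. \tag{8}$$

Combine Lemma 1, (6), (8) and Lemma 3(a), and sum over the $2d$ coordinates. This gives

$$\mathsf D_h\le L(\mathsf C_{h+1}+\mathsf D_{h+1})+\gamma. \tag{9}$$

Next, apply Lemma 3(c) to the move by $\Delta^{\rm d}_{h+1}$, and then Lemma 3(b) to the move by $\Delta^{\rm c}_{h+1}$. The intermediate point lies in $[-H,2H]^{2d}$. By Jensen's inequality,

$$\mathsf C_h\le\rho L\big(\mathsf C_{h+1}+\sqrt{\mathsf D_{h+1}}\big). \tag{10}$$

**Step 3: iterating.** Let $\mathsf E_h=\mathsf C_h+\mathsf D_h+\gamma\le L$, and abbreviate $\mathsf E=\mathsf E_{h+2}$. Since $\mathsf E\le\sqrt{L\mathsf E}$, inequalities (9) and (10) give

$$\mathsf D_{h+1}\le L\mathsf E,\qquad\mathsf C_{h+1}\le2L^{3/2}\sqrt{\mathsf E},\qquad\mathsf E_{h+1}\le4L^{3/2}\sqrt{\mathsf E}.$$

Applying them again gives $\mathsf D_h\le4L^{5/2}\sqrt{\mathsf E}$ and $\mathsf C_h\le3L^{5/2}\sqrt{\mathsf E}$. Hence $\mathsf E_h\le L^3\sqrt{\mathsf E_{h+2}}$.

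Now $\mathsf E_H,\mathsf E_{H-1}\le2\gamma$ and $2n+1\in\{H-1,H\}$. Therefore $\mathsf E_1\le L^6(2\gamma)^{2^{-n}}$. Finally, use (7), (8) and Lemma 3(a) at $h=1$, and add the exceptional event of Step 1:

$$\mathbb E\,\mathrm{Dev}(\widehat\pi)\le3H\gamma+L(\mathsf C_1+\mathsf D_1)\le L\mathsf E_1. \tag{11}$$

Since $2\gamma\le L/\sqrt{\kappa K}$, the theorem follows. □

### B.2 Proofs of Corollaries 1–3

If $\rho=0$, then $\mathsf C_h=0$, and (9) gives $\mathsf E_h\le L\mathsf E_{h+1}$. Since $\mathsf E_H=\gamma$, Corollary 1 follows from (11).

For Corollary 2, suppose the two policies agree everywhere at all steps after $h$. Then $\|\widehat w_h-w_h\|\le\sum_{t\ge h}\|\varepsilon_t\|$. This event does not depend on the step-$h$ perturbation. By Lemma 3(a) and (6), the probability that $h$ is the last step with a disagreement is at most $4|\mathcal S||\mathcal A|^2dH\gamma/\sigma$. Sum over $h$ and add $2\gamma$.

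For Corollary 3, note that Step 1 did not use smoothing. By (7), the residual is at most $2(1+\beta)\sum_t\|\varepsilon_t\|$. On the exceptional event it is at most $(1+\beta)H$. Its expectation is thus at most $4(1+\beta)H\gamma$. □

### B.3 Proof of Theorem 2

The construction uses two families of states. *Probe states* turn a difference between weights into its square root, through the minimum over states. *Ramp states* turn the resulting common shift back into a difference between weights.

#### B.3.1 Construction

**Units.** Let $u=\min\{b,1-b,1/\beta\}/25$. Subtract $b$ from the last-step utility. Then measure rewards in units of $\beta u$ and utilities in units of $u$. Since $\mathcal T_\mu$ commutes with translation and positive scaling, the score becomes a positive multiple of

$$\min\{Q_r,Z\},\qquad Z=Q_r+Q_g.$$

It equals $Z$ when $Q_g<0$, and $Q_r$ when $Q_g>0$. We use these units until Appendix B.3.4.

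**Scales.** Put

$$\lambda=\frac1{100H},\qquad\vartheta=c_0\rho\lambda,\qquad y_h=\frac{(1-\rho/2)\lambda(H-h)}3\in\Big[0,\frac1{300}\Big].$$

Here $c_0$ is a sufficiently small universal constant, and $\mathcal O(\cdot)$ hides universal constants independent of $c_0$. We assume $\sigma\le\vartheta u\min\{1,\beta\}$, so that each perturbation is at most $\vartheta$ in the new units.

Let $\epsilon_0=c_1H^{-10}K^{-1/2}$, with $c_1\le1/20$ fixed later. Put $\chi=(1-\rho)\vartheta^2/4$ and

$$\omega_{2n}=(1-\rho)\epsilon_0,\qquad\omega_{h-2}=\chi\sqrt{\omega_h}\quad(h=2n,2n-2,\dots,4).$$

Set $\eta_h=\vartheta\sqrt{\omega_h}$ for $h\in\{2,4,\dots,2n\}$, and $\eta_h=\vartheta$ otherwise. Thus $\eta_h\le\vartheta$ always.

**Payoffs.** Label the four basis vectors $\mathbf e_0,\dots,\mathbf e_3$. Their base payoffs $(r,g)$ at step $h$ are

$$(10,0),\qquad(10,0),\qquad(20,0),\qquad(10y_h,10).$$

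At step $H$, add $-1-\lambda/2$ to all four utilities. In the original units, all these parameters lie in $[0,1-\sigma]$. Define

$$D_1=\mathbf e_1-\mathbf e_0,\qquad D_2=(\mathbf e_2-\mathbf e_0)/10,\qquad D_3=(\mathbf e_3-\mathbf e_0)/10.$$

**States.** We identify actions with their features, repeating actions where fewer than seven are listed.

- The initial state $s_0$ has actions $\mathbf e_0+D_2+\lambda D_3$, $\ \mathbf e_0$, $\ \mathbf e_0+D_1/10$ and $\mathbf e_0+D_3/10$.
- The state $s_\top$ has the action $\mathbf e_0+5D_2+3D_3$.
- There are $M=\lceil3/(\vartheta\min_h\eta_h)\rceil$ ramp states, indexed by $t\in\{1/M,\dots,1\}$. Each has a *risky* action $\mathbf e_0+tD_2+\lambda D_3$ and a *safe* action $\mathbf e_0+\frac32D_2+2D_3$.
- For each *stage* $k\in[H]$, there is a probe state for every choice of

$$y\in\eta_k\mathbb Z\cap[y_k-4\vartheta,y_k+4\vartheta],\qquad v\in\eta_k\mathbb Z\cap[\lambda/4,\lambda],$$

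$$p\in\eta_k^2\mathbb Z\cap[-10\vartheta,10\vartheta],\qquad q\in\eta_k\mathbb Z\cap[-10\vartheta,10\vartheta].$$

Each probe receives an independent *depth* $\ell\sim\mathrm{Unif}[20\eta_k,40\eta_k]$. We fix the depths by averaging at the end. For a given probe, put

$$N=D_3-yD_2,\qquad G=(1+y)D_2+2D_3,$$

$$\delta=\vartheta D_1+pD_2+qN,\qquad f=\mathbf e_0+\vartheta D_1+D_2+vD_3.$$

Its seven actions are

$$\underbrace{f-\ell N}_{\text{dip}},\qquad\underbrace{f\pm\delta}_{\text{flanks}},\qquad\underbrace{f\pm\delta+N/4}_{\text{first guards}},\qquad\underbrace{f\pm\delta+G}_{\text{second guards}}.$$

Every listed action has the form $\mathbf e_0+\sum_{i=1}^3x_iD_i$, with $x_i\ge0$ and $x_1+(x_2+x_3)/10\le1$. It therefore lies in the simplex.

**Transitions.** Factors $0$, $2$ and $3$ equal $\mathbb 1_{s_0}$ at every step. Factor $1$ is $\rho\mathbb 1_{s_\top}+(1-\rho)\bar\mu_h$. For $h\ne2n$, the law $\bar\mu_h$ is uniform on the ramp states. The two instances, labeled $\pm$, differ only in

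$$\bar\mu_{2n}^\pm=(\tfrac12\pm\epsilon_0)\mathbb 1_{s_\top}+(\tfrac12\mp\epsilon_0)\mathbb 1_{s_0}.$$

The behavior policy is uniform. It never visits a probe, so it is at $s_0$ with probability at least $0.9$ at every step. The four features at $s_0$ have smallest singular value bounded below by a universal constant. Hence Assumption 2 holds with a universal $\kappa_0$.

#### B.3.2 The worst state

Fix any perturbation, either instance, and a step $h$. For $x\in\mathbb R^4$, write $Q_j(x)=\langle x,w_{j,h}\rangle$ and $Z(x)=Q_r(x)+Q_g(x)$. Because factors $0$, $2$ and $3$ coincide,

$$(Q_r,Q_g)(D_2)\approx(1,0),\qquad(Q_r,Q_g)(D_3)\approx(y_h-1,1), \tag{12}$$

with errors at most $\vartheta/10$ per coordinate. These four values depend only on $\theta_h$, so they agree in the two instances. Define

$$\xi_h=Q_g(\mathbf e_0),\qquad Y=\frac{Z(D_3)}{Z(D_2)},\qquad F=Q_r\big((1+Y)D_2+2D_3\big).$$

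Then $|Y-y_h|\le\vartheta$ and $F=-1+3y_h+\mathcal O(\vartheta)$. Every probe satisfies

$$Z(N)=(Y-y)Z(D_2),\qquad Q_r(G)=F+(y-Y)Q_r(D_2). \tag{13}$$

Moreover, $Q_g(N)$ and $-Q_r(N)$ lie in $[0.99,1.01]$.

We will maintain the invariant

$$|\xi_h-\bar\xi_h|\le\lambda/20,\qquad|Q_r(D_1)|,|Q_g(D_1)|\le3, \tag{14}$$

where $\bar\xi_h=-1+3y_h-\lambda/2$. It implies $F-\xi_h\in[0.4\lambda,0.6\lambda]$.

Write $\eta=\eta_h$ and $C_1=5000$. Let $J_h$ be the set of stage-$h$ probes satisfying

$$|y-Y|,\ \ |Q_g(f)-F|,\ \ |Q_r(\delta)|\le C_1\eta,\qquad|Z(\delta)|\le C_1\eta^2. \tag{15}$$

Given the weights, this set does not involve the depths.

**Lemma 4.** *Suppose (14) holds. Then, for all values of the depths:*

*(a) every chosen action with $Q_g<F$ is the dip of a probe in $J_h$, and it has $Q_g\ge F-\mathcal O(\vartheta)$;*

*(b) some chosen action has $Q_g<F$;*

*(c) $|J_h|\le C_2$ for a universal constant $C_2$.*

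*Proof.* At $s_0$, the first action has score at least $Z(\mathbf e_0)+0.9$, and the others have score at most $Z(\mathbf e_0)+0.6$. So the first action is chosen. Consequently, every chosen action outside the probes has $Q_g\ge\xi_h+\lambda-\mathcal O(\vartheta)>F$.

At a probe, the dip, flanks and first guards have $Q_g<0$, so their score is $Z$. The second guards have $Q_g>0$, so their score is $Q_r$. All guards have $Q_g\ge\xi_h+1/5>F$.

**(a)** Suppose a flank $\varphi$ is chosen. Comparison with $\varphi+N/4$ gives $Z(N)\le0$, that is, $y\ge Y$. Comparison with $\varphi+G$ then gives $Q_g(\varphi)\ge Q_r(G)\ge F$. So only a dip can be chosen with $Q_g<F$.

Suppose this happens. Comparison with the two flanks gives

$$|Z(\delta)|\le\ell(y-Y)Z(D_2), \tag{16}$$

and in particular $y\ge Y$. Comparison with the two second guards gives

$$\big[F-Q_g(f-\ell N)\big]+|Q_r(\delta)|+(y-Y)Q_r(D_2)\le-\ell Q_r(N)\le2\ell. \tag{17}$$

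All three terms on the left are nonnegative. Hence $y-Y\le3\ell\le120\vartheta$, and the probe's stage $k$ satisfies $|y_k-y_h|\le125\vartheta$. Distinct stages have $|y_k-y_h|\ge\lambda/6$, so $k=h$. Now $\ell\le40\eta$, and (16) and (17) imply both (15) and the lower bound on $Q_g$.

**(b)** Choose a stage-$h$ grid value $y\in[Y+\eta,Y+2\eta]$. By (12)–(14), the equations $Q_r(\delta)=Z(\delta)=0$ have a real solution $(p,q)$ with $|p|,|q|\le7\vartheta$. Round both coordinates to their nearest grid values. Since $|Z(N)|\le2.02\eta$, we obtain

$$|Q_r(\delta)|\le\eta,\qquad|Z(\delta)|\le2\eta^2.$$

Since $F-\xi_h\in[0.4\lambda,0.6\lambda]$, some grid value $v$ gives $Q_g(f)-F\in[4\eta,6\eta]$.

At this probe, the dip has score $Z(f)-\ell Z(N)\ge Z(f)+19\eta^2$. It therefore beats the flanks. The flanks beat their first guards because $Z(N)<0$. The second guards have score at most

$$Q_r(f)+\eta+F+2.02\eta<Q_r(f)+Q_g(f)=Z(f).$$

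So the dip is chosen, and its utility is at most $F+6\eta-19\eta<F$.

**(c)** Condition (15) leaves $\mathcal O(1)$ grid values for each of $y$ and $v$. Fix $y$, and let $(\Delta p,\Delta q)$ be the difference of two admissible pairs. The vector $x=\Delta p\,D_2+\Delta q\,N$ has $Q_r(x)=\mathcal O(\eta)$ and $Z(x)=\mathcal O(\eta^2)$.

The pairs $(Q_r,Z)(D_2)$ and $(Q_r,Z)(N)$ are within $0.02$ of $(1,1)$ and $(-1,0)$. Hence $\Delta q=\mathcal O(\eta)$. It follows that

$$|\Delta p|\,Z(D_2)\le|Z(x)|+|\Delta q|\,|Z(N)|=\mathcal O(\eta^2).$$

This leaves $\mathcal O(1)$ grid pairs $(p,q)$. □

**The invariant.** At step $H$, (14) holds by construction. Suppose it holds at step $h$, and write $V_{j,h}=V_j(\cdot\,;w_h)$. By (12), $s_\top$ has larger reward and utility values than $s_0$ and every ramp state. Lemma 1 therefore gives

$$w_{j,h-1,i}=\theta_{j,h-1,i}+\rho\,m_j(w_h)+(1-\rho)\begin{cases}\bar\mu_{h-1}V_{j,h},&i=1,\\V_{j,h}(s_0),&i\ne1.\end{cases} \tag{18}$$

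By (12), $|\bar\mu_{h-1}V_{j,h}-V_{j,h}(s_0)|\le2.1$. This proves the bounds on $D_1$ at step $h-1$. By Lemma 4, $m_g(w_h)=\bar\xi_h+\lambda/2+\mathcal O(\vartheta)$, so

$$\xi_{h-1}=\rho(\bar\xi_h+\lambda/2)+(1-\rho)(\xi_h+\lambda)+\mathcal O(\vartheta).$$

Since $\bar\xi_{h-1}=\bar\xi_h+(1-\rho/2)\lambda$, we get

$$|\xi_{h-1}-\bar\xi_{h-1}|\le(1-\rho)\lambda/20+\mathcal O(c_0\rho\lambda)\le\lambda/20.$$

Thus (14) holds at all steps in both instances.

**Dependence on the depths.** A common shift of the reward weights affects no decision and no quantity in (13)–(15). The term $m_r$ in (18) produces only such a shift. By Lemma 4, $m_g(w_h)$ is determined by the stage-$h$ depths and by $w_h$ modulo that shift. By induction, $w_h$ modulo a common reward shift depends only on depths of stages after $h$.

#### B.3.3 Amplifying the difference

Let $z_h^\pm$ denote $Z(D_1)$ at step $h$ in the two instances.

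**Lemma 5** (Probe step). *Let $h\in\{2,4,\dots,2n\}$. Condition on the depths of stages after $h$, and suppose $|z_h^+-z_h^-|\ge\omega_h$. Then $|\xi_{h-1}^+-\xi_{h-1}^-|\ge\vartheta\eta_h$ with probability at least $1-\lambda$.*

*Proof.* The values $Z(D_2)$ and $Z(D_3)$ agree in the two instances. So, for every probe,

$$|Z^+(\delta)-Z^-(\delta)|=\vartheta|z_h^+-z_h^-|\ge\vartheta\omega_h>2C_1\eta_h^2.$$

By (15), the sets $J_h^+$ and $J_h^-$ are disjoint. By (18),

$$\xi_{h-1}^+-\xi_{h-1}^-=\rho\big(m_g(w_h^+)-m_g(w_h^-)\big)+(1-\rho)(\xi_h^+-\xi_h^-).$$

Lemma 4 shows that, for some pair of probes $(i,i')\in J_h^+\times J_h^-$, the right side equals

$$a_{ii'}-\rho\ell_iQ_g(N_i)+\rho\ell_{i'}Q_g(N_{i'}).$$

The sets $J_h^\pm$ and the numbers $a_{ii'}$ are fixed by the conditioning. For each pair, $\ell_i$ and $\ell_{i'}$ are independent, so the displayed variable has density at most $1/(19\rho\eta_h)$. A union bound gives failure probability at most $C_2^2\vartheta/\rho\le\lambda$. □

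**Lemma 6** (Ramp step). *Let $h\in\{4,6,\dots,2n\}$. If $|\xi_{h-1}^+-\xi_{h-1}^-|\ge\vartheta\eta_h$, then $|z_{h-2}^+-z_{h-2}^-|\ge\omega_{h-2}$.*

*Proof.* At step $h-1$, risky actions have $Q_g<0$ and the safe action has $Q_g\ge1/2$. Ramp state $t$ chooses the risky action when $t>t^*$ and the safe action when $t<t^*$, where

$$t^*=\frac{Q_r(\frac32D_2+2D_3)-\lambda Z(D_3)-\xi_{h-1}}{Z(D_2)}\in[0.4,0.6].$$

Only $\xi_{h-1}$ depends on the instance, so the two thresholds differ by at least $0.9\vartheta\eta_h$. The decisions therefore differ on a fraction at least $0.9\vartheta\eta_h-1/M\ge\vartheta\eta_h/2$ of the ramp states.

At all these states, the same instance chooses the safe action. In that instance $Q_r(\text{safe})\ge Z(\text{risky})$, and so

$$Z(\text{safe}-\text{risky})\ge Q_g(\text{safe})\ge1/2.$$

By (18), $z_{h-2}$ is a term common to both instances plus $1-\rho$ times the ramp average of

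$$Z(\text{chosen action}-\mathbf e_0-D_2-\lambda D_3).$$

These vectors lie in the span of $D_2$ and $D_3$, on which $Z$ agrees in the two instances. Hence $|z_{h-2}^+-z_{h-2}^-|\ge(1-\rho)\vartheta\eta_h/4=\omega_{h-2}$. □

#### B.3.4 Finishing up

The weights of the two instances agree at all steps after $2n$. By (18), with $Z$ evaluated at step $2n+1$,

$$|z_{2n}^+-z_{2n}^-|=2(1-\rho)\epsilon_0\,Z\big(4D_2+(3-\lambda)D_3\big)\ge\omega_{2n}.$$

Apply Lemmas 5 and 6 alternately. For every perturbation, $|\xi_1^+-\xi_1^-|\ge\vartheta\eta_2$ with probability at least $1-n\lambda\ge0.99$ over the depths. By Fubini's theorem, we can fix depths for which this holds with probability at least $0.99$ over the perturbation. This fixes the two base instances.

Return to the original units, and consider such a perturbation. At $s_0$, the robust utilities of the two limit policies differ by $u|\xi_1^+-\xi_1^-|$. Since $\omega_2\ge\chi^2\omega_{2n}^{2^{-(n-1)}}$, this difference is at least

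$$B:=u\vartheta^2\sqrt{\omega_2}\ge c_2H^{-4}\epsilon_0^{2^{-n}},$$

where $c_2>0$ depends only on $(\rho,\beta,b)$.

In contrast, the robust utility of any *fixed* Markov policy differs between the instances by at most $2H\epsilon_0$. This follows from (3) at step $2n$ and non-expansiveness at earlier steps. Choose $c_1=\min\{1/20,c_2^2/16\}$. Since $n\ge1$, we have $B\ge c_2H^{-4}\sqrt{\epsilon_0}\ge4H\epsilon_0$. Therefore every policy satisfies

$$\mathrm{Dev}^+(\pi)+\mathrm{Dev}^-(\pi)\ge B/2.$$

The two laws of a trajectory differ only through one coin with bias $\frac12\pm\epsilon_0$. By data processing, the KL divergence between the laws of the datasets is at most $17K\epsilon_0^2\le17/400$. Pinsker's inequality bounds their TV distance by $1/4$. Integrating the last display over the common part of the two laws, and then over the perturbation, gives

$$\max_\pm\mathbb E\,\mathrm{Dev}^\pm(\widehat\pi)\ge\tfrac12\cdot0.99\cdot\tfrac34\cdot\tfrac B2\ge\tfrac B6.$$

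Finally, $H^{10\cdot2^{-n}}$ is bounded by a universal constant, so $B/6\ge cH^{-4}K^{-2^{-(n+1)}}$. The number of states is $\mathcal O(M+\sum_k\eta_k^{-5})$, which is polynomial in $H$ and $K$. □
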